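# The Size–Regret Tradeoff for Compiling Prediction Games with Repairable Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial prediction game becomes tractable once its constraints are compiled into a decomposable negation normal form (`DNNF`) circuit, but that circuit can be exponentially large. A learner with a finite horizon can afford to discard feasible solutions at compilation time. We determine how much this saves, for every formula of bounded degree whose solutions can be repaired at bounded cost. The class includes bounded-degree packing, covering and soft constraints.

For each such formula on $n$ attributes, the best regret over $T$ rounds of a learner that plays from one precompiled circuit of size $s$ is $n\sqrt T+T\tau(\log s)$, up to constant factors in the regret and in $\log s$. Here $\tau(k)$ is the least number of attributes whose removal leaves treewidth at most $k$. The lower bound is unconditional and covers unstructured, nondeterministic circuits. Given one feasible solution, a compiler running in time $\mathrm{poly}(s)$ comes within a factor $O(\log\log s)$ of the regret of the best circuit of size $s$. On the same class, ordered decision diagrams of size $s^{O(\log T)}$ match that regret up to a constant, and this exponent is tight.

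## 1. Introduction

In a combinatorial prediction game, the decision set $\mathcal S\subseteq\{0,1\}^V$ consists of the solutions of a CNF formula $\varphi$ over a set $V$ of $n$ attributes. In round $t$ the learner picks $x_t\in\mathcal S$. At the same time, the environment gives each of the $2n$ literals a loss $\ell_t(v,b)\in[0,1]$. The learner pays $\ell_t(x_t)=\sum_v\ell_t(v,x_t(v))$ and then sees $\ell_t$. Its expected regret is

$$R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(x_t)-\min_{x\in\mathcal S}\sum_{t=1}^T\ell_t(x)\Big].$$

Koriche (2018) proposed to translate $\varphi$, before the game, into a deterministic `DNNF` (`dDNNF`) circuit, on which the standard prediction strategies can be run efficiently. The difficulty then lies in the size of the circuit, which can be exponential in the treewidth of $\varphi$.

An exact translation is more than the learner needs. Regret of order $n\sqrt T$ is generally unavoidable, so it suffices that every solution be within Hamming distance $n/\sqrt T$ of a model of the circuit. This leads to the question studied here: *for a given formula and horizon, how large must the circuit be?*

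**Related Work.** For exact compilation, Amarilli et al. (2020) proved that every monotone CNF of bounded arity and degree needs `DNNF` size exponential in its treewidth. Korhonen (2021) proved an analogous bound for tropical circuits computing maximum-weight independent sets. He deduced that on bounded-degree graphs one can construct circuits of size polynomial in the optimum. These are the closest results. Like the rectangle method (Bova et al., 2016), they exploit one large cut per solution. A circuit that is allowed errors can evade one cut cheaply, so a tight bound must add up the errors over many cuts, which the circuit may choose differently for each solution.

Approximate compilation goes back to Selman & Kautz (1996), and it is used in optimization through restricted and relaxed decision diagrams (Bergman et al., 2016). The lower bounds of de Colnet & Mengel (2020) measure error by counting misclassified assignments, which does not control regret. Jukna & Seiwert (2020) proved approximation lower bounds for tropical circuits on particular problems. On the positive side, deleting vertices to reduce treewidth is the classical technique of Baker (1994); see Romero et al. (2023) for its reach.

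**Our Results.** We consider formulas of bounded degree in which any $j$ jointly feasible requirements can be imposed on any solution by changing $O(j)$ attributes. For these formulas we prove the following.

1. Baker's technique is optimal on every instance. A `DNNF` circuit of size $s$ that approximates the optimal loss within $\pm r$ implies the existence of $O(r)$ attributes whose removal leaves treewidth $O(\log s)$ (Theorem 1). The case $r=0$ already extends the bound of Amarilli et al. beyond monotone formulas.
2. This determines the best regret for every size and horizon, up to constants in the regret and in the logarithm of the size (Theorem 2).
3. Given one solution, a nearly optimal circuit can be built in time polynomial in the size budget (Theorem 3).
4. The advantage of circuits over decision diagrams, which Sakaue et al. (2018) used for prediction, is in the worst case a factor $\Theta(\log T)$ in the exponent (Theorem 4).

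For example, the online cut game on a square grid needs size $2^{\Theta(\sqrt n)}$ for exact compilation. For $T\le n$, the size necessary and sufficient for the minimax rate is $n^{\Theta(1)}2^{\Theta(\sqrt T)}$.

Hidden constants depend on the degree and the repair cost. They are large, and we have not optimized them. Throughout, $\log$ has base two.

## 2. Approximate Inference via Compilation

A `DNNF` circuit $C$ is a rooted DAG with binary and-nodes and or-nodes, whose leaves are literals or constants. The set of attributes below a node $g$ is its *scope* $att(g)$. The two children of an and-node must have disjoint scopes. The size $|C|$ is the number of edges, and $sol(C)\subseteq\{0,1\}^V$ is the set of models.

We call $C$ *linear* if every and-node has a literal child. Ordered and free binary decision diagrams (`OBDD`, `FBDD`), including nondeterministic ones, translate into linear circuits with a constant factor in size. We write $\mathrm{dist}$ for Hamming distance.

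### 2.1. Repairable Constraints

The *primal graph* $G$ of $\varphi$ joins two attributes when they share a clause. Define

$$\tau(k)=\min\{|X| : X\subseteq V,\ \mathrm{tw}(G-X)\le k\}.$$

Fix positive integers $\Delta$ and $\lambda$.

**Definition 1.** A satisfiable formula on $n\ge2$ attributes is *admissible* if it satisfies three conditions.

- *Bounded degree.* The maximum degree of $G$ is at most $\Delta$.
- *Repairability.* For all $x,z\in\mathcal S$ and $X\subseteq V$, some $y\in\mathcal S$ agrees with $z$ on $X$ and has $\mathrm{dist}(x,y)\le\lambda|X|$.
- *Reduced form.* No attribute is constant on $\mathcal S$. No clause mentions an attribute twice, and no proper subclause of a clause is implied by $\varphi$.

The third condition is a normalization, since eliminating constant attributes and shortening clauses preserves the other two. Given one solution $z$, it can be enforced in polynomial time. Indeed, an assignment to at most $\Delta+1$ attributes is feasible if and only if a solution within distance $\lambda(\Delta+1)$ of $z$ extends it.

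The following families are repairable when the degree is bounded.

- *Covering and packing.* For a monotone formula, copy $z$ on $X$ and set the other neighbors of $X$ to true. This gives $\lambda=\Delta+1$. Up to negation, it covers vertex covers, dominating sets, independent sets and matchings.
- *Soft constraints.* Take free variables and one indicator attribute for the truth value of each constraint, as in online MAX-SAT. Copy $z$ on the free variables on which $X$ depends, and recompute the indicators.
- *Proper colorings* with more colors than the maximum degree. Copy the colors of $z$ at the affected vertices and recolor their other neighbors greedily.

Neither of the first two conditions can be dropped from our lower bounds. Independent sets of a clique, and equality constraints along the edges of an expander, both have linear treewidth and circuits of size $O(n)$.

### 2.2. Repairability and Local Randomness

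Put $\kappa=\lambda(\Delta+1)$ and $p=2^{-(\Delta+1)^\kappa}$. Let $B(u)$ be the ball of radius $\kappa$ around $u$ in $G$. It has at most $(\Delta+1)^\kappa$ attributes, hence at most $1/p$ assignments.

**Lemma 1.** Let $\varphi$ be admissible, let $Q$ be a clique of $G$ containing $u$, and let $x,z\in\mathcal S$. Some solution agrees with $z$ on $Q$ and with $x$ outside $B(u)$.

*Proof.* Repairability gives $y\in\mathcal S$ that agrees with $z$ on $Q$ and differs from $x$ on a set $D$ of size at most $\kappa$. If $D\cap Q=\varnothing$, take $x$. Otherwise $D\cap Q$ lies in one component $D'$ of $G[D]$, and $D'\subseteq B(u)$.

Flip $x$ on $D'$ only. The attributes of a clause form a clique, so a clause meeting $D'$ sees the values of $y$. Every other clause sees the values of $x$. All clauses are therefore satisfied. ☐

For each edge $e$ of $G$, fix an endpoint $u_e$ and a clause $c_e$ containing both endpoints. For a literal $l$ of $c_e$, let $E_{e,l}$ be the set of solutions in which $l$ is the only true literal of $c_e$. This set is nonempty because $\varphi$ is reduced. Call $e$ *biased* in a nonempty set $U\subseteq\mathcal S$ if

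$$|E_{e,l}\cap U|<\tfrac p2|U|\quad\text{for some literal } l \text{ of } c_e.$$

The next lemma applies a standard principle: conditioning on a likely event can bias only a few independent variables.

**Lemma 2.** For admissible $\varphi$, at most $b\ln(|\mathcal S|/|U|)$ edges are biased in $U$, where $b=8\Delta(\Delta+1)^{2\kappa+1}/p$.

*Proof.* Suppose $M$ edges are biased. Greedily select $j\ge M/(\Delta(\Delta+1)^{2\kappa+1})$ of them whose endpoints $u_e$ are pairwise at distance greater than $2\kappa+1$. The corresponding balls are disjoint, and no clause meets two of them. For each selected edge, fix a literal witnessing the bias. Let $Z(x)$ count the resulting events $E_{e,l}$ that contain $x$.

Draw $x$ uniformly from $\mathcal S$ and condition on its values outside the balls. The restrictions of $x$ to the balls are then independent, each uniform over its valid assignments. By Lemma 1, each selected event has conditional probability at least $p$. Hence

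$$\mathbb E\exp(-Z)\le\big(1-(1-\exp(-1))p\big)^j\le\exp(-5pj/8).$$

Since $\mathbb E[Z\mid U]\le pj/2$, Jensen's inequality gives

$$\mathbb E\exp(-Z)\ge\frac{|U|}{|\mathcal S|}\exp(-pj/2).$$

Thus $pj/8\le\ln(|\mathcal S|/|U|)$. ☐

### 2.3. Decomposability and Splicing

Let $C$ be satisfiable, of size at most $s$, where $s\ge2n$. First propagate constants. Then conjoin missing attributes one at a time, in the form $v\vee\bar v$, until both children of each or-node have the same scope and the root has scope $V$. We call the resulting equivalent circuit *normalized*. It has at most $(n+1)(s+1)+3n\le s^3$ nodes. If $C$ was linear, every and-node now has a child whose scope is a singleton.

A *certificate* is obtained by descending from the root, keeping both children of each and-node and one child of each or-node. In a normalized circuit it is a tree with exactly one leaf per attribute. Its leaves spell a model, and every model is spelled by some certificate. Any two nodes of a certificate either lie on a common root-to-leaf path or have disjoint scopes.

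Let $H$ be a set of nodes of a certificate that includes the root and has pairwise distinct scopes. For $g\in H$, let $P_g$ be the set of attributes for which $att(g)$ is the smallest scope from $H$ containing them. These *parts*, some possibly empty, partition $V$.

**Lemma 3.** For each $g\in H$, let $y^g$ be spelled by a certificate containing all of $H$. The assignment $\tilde y$ that equals $y^g$ on $P_g$ for every $g$ is a model of $C$.

*Proof.* We show by induction on $|att(g)|$ that $\tilde y$ satisfies $g\in H$. Descend from $g$ in the certificate of $y^g$, stopping at leaves and at other nodes of $H$. The other nodes of $H$ reached have smaller scopes, so they are satisfied by induction. The remaining leaves are literals of $y^g$ on $P_g$, so they are satisfied too. Hence $g$ is satisfied. ☐

### 2.4. The Lower Bound

The *cutwidth* $\mathrm{cw}(G)$ is the minimum, over orderings of $V$, of the largest number of edges leaving a prefix.

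**Theorem 1.** There is a constant $a=a(\Delta,\lambda)\ge1$ with the following property. Let $\varphi$ be admissible, $s\ge2n$ and $r\ge0$. Let $C$ be a `DNNF` circuit of size at most $s$ such that

1. every model of $C$ is within distance $r$ of $\mathcal S$, and
2. at least a fraction $1/s$ of $\mathcal S$ is within distance $r$ of $sol(C)$.

Then $\tau(a\log s)\le ar$. If $C$ is linear, then also $\mathrm{cw}(G)\le a(\log s+r)$.

The idea is to extract from each certificate a few nodes that account for all its wide cuts. Naming a node costs $O(\log s)$ bits, and each selected node cuts more new edges than those bits can bias. Splicing solutions at these nodes must therefore violate many clauses.

*Proof.* Normalize $C$ and put $k=\lceil12b\ln s\rceil$. For a node $g$, let $\partial g$ be the set of edges of $G$ with exactly one endpoint in $att(g)$.

*Step 1: selecting nodes.* For each $x\in\mathcal S$ within distance $r$ of $sol(C)$, fix a model $y(x)$ with $\mathrm{dist}(x,y(x))\le r$ and a certificate spelling it. Start with $H=F=\varnothing$. While the certificate has a node $g$ with $|\partial g\setminus F|\ge k$, add $g$ to $H$ and add $\partial g$ to $F$. Denote the final node set by $H(x)$. Its scopes are distinct proper subsets of $V$, and

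$$F=\bigcup_{g\in H}\partial g,\qquad |F|\ge k|H|,\qquad |\partial g\setminus F|<k\ \text{ for every node $g$ of the certificate.}\tag{1}$$

*Step 2: the remaining graph is narrow.* Route each edge of $G-F$ along the path of the certificate between the leaves of its endpoints. Let the bag of a node consist of the endpoints of the edges routed through it, together with its attribute if it is a leaf. The bags containing $v$ form a union of paths starting at the leaf of $v$. This is therefore a tree decomposition of $G-F$.

An edge routed through an internal node belongs to $\partial g$ for one of its at most two children $g$. An edge routed through a leaf $g$ belongs to $\partial g$. By (1), every bag has at most $4k$ elements. Deleting one endpoint of each edge of $F$ gives

$$\tau(4k)\le|F|.\tag{2}$$

If $C$ is linear, the certificate has nested scopes of all sizes $1,\dots,n$. Ordering $V$ along them gives

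$$\mathrm{cw}(G)\le k+|F|.\tag{3}$$

It remains to find one $x$ for which $|F|=O(r)$.

*Step 3: fixing the nodes.* For a node set $H$, let $U_H=\{x:H(x)=H\}$. Some $H$ satisfies

$$|U_H|\ge s^{-4|H|-2}|\mathcal S|.$$

Otherwise, since there are at most $s^{3m}$ node sets of size $m$, the sets $U_H$ would cover at most a fraction $\sum_{m\ge0}s^{-m-2}<1/s$ of $\mathcal S$. This contradicts the second hypothesis.

Fix such an $H$, which determines $F$. If $H$ is empty, so is $F$, and we are done. Otherwise Lemma 2 and (1) bound the number of edges biased in $U_H$ by

$$6b|H|\ln s\le k|H|/2\le|F|/2.$$

*Step 4: splicing.* Add the root to $H$, keeping the same set $U_H$, and form the parts $P_g$. Draw independent uniform elements $x^g$ of $U_H$, one for each part. Let $\tilde x$ equal $x^g$ on $P_g$, and let $\tilde y$ equal $y(x^g)$ on $P_g$. By Lemma 3, $\tilde y\in sol(C)$.

Each $x^g$ has the same law as a uniform $x\in U_H$. Summing over attributes gives $\mathbb E\,\mathrm{dist}(\tilde x,\tilde y)=\mathbb E\,\mathrm{dist}(x,y(x))\le r$. By the first hypothesis,

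$$\mathbb E\,\mathrm{dist}(\tilde x,\mathcal S)\le2r.\tag{4}$$

Now let $e\in F$ be unbiased. Every scope from $H$ is a union of parts, so the endpoints of $e$ lie in different parts. Thus, for each part $P_g$ meeting $c_e$, some literal $l$ of $c_e$ has its attribute outside $P_g$. With probability at least $p/2$ we have $x^g\in E_{e,l}$, and then $\tilde x$ falsifies all literals of $c_e$ on $P_g$. The clause meets at most $\Delta+1$ parts. By independence, $\tilde x$ violates $c_e$ with probability at least $(p/2)^{\Delta+1}$.

Turning $\tilde x$ into a solution requires a change in every violated clause. An attribute belongs to $c_e$ for at most $\binom{\Delta+1}2\le\Delta^2$ edges $e$. Therefore

$$\mathbb E\,\mathrm{dist}(\tilde x,\mathcal S)\ge\frac{|F|}{2\Delta^2}\Big(\frac p2\Big)^{\Delta+1}.$$

With (4), this yields $|F|\le4\Delta^2(2/p)^{\Delta+1}r$. The theorem follows from (2) and (3). ☐

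For an assignment $x$, define the *Hamming loss* by $\ell^x(v,b)=\mathbf 1[b\ne x(v)]$, so that $\ell^x(y)=\mathrm{dist}(x,y)$. Suppose the minimum losses over $sol(C)$ and over $\mathcal S$ differ by at most $r$ for every loss vector. Testing $\ell^x$ for $x\in\mathcal S$ and for $x\in sol(C)$ verifies both hypotheses of Theorem 1. The theorem thus applies to every circuit that approximates the optimal value, including relaxations with infeasible models.

## 3. Prediction via Lossy Compilation

A *compiled learner of size $s$* chooses, before the game and possibly at random, a `DNNF` circuit $C$ with $|C|\le s$ and $\varnothing\ne sol(C)\subseteq\mathcal S$. It then plays only models of $C$, with no limit on its computation. Regret is still measured against all of $\mathcal S$. Let $R^*(s,T)$ be the infimum of the worst-case expected regret of such learners.

We use two known facts.

- **(F1)** Given a tree decomposition of width $k$ of its primal graph, a CNF can be compiled into a `dDNNF` circuit of size $2^{O(k+1)}n$, in time polynomial in that size and the input (Darwiche, 2001). A path decomposition likewise gives an `OBDD` (Ferrara et al., 2005).
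- **(F2)** In a graph of treewidth at most $k$, for any vertex set $W$ and integer $q\ge1$, one can delete at most $(k+1)|W|/q$ vertices so that each remaining component has at most $q$ vertices of $W$ (Gupta et al., 2019, Lemma 10).

### 3.1. Size versus Regret

For $z\in\mathcal S$ and $X\subseteq V$, let $\mathcal S_{z,X}$ be the set of solutions that agree with $z$ on $X$. Fixing these values leaves a formula whose primal graph is a subgraph of $G-X$. So (F1) compiles $\mathcal S_{z,X}$ from any decomposition of $G-X$.

**Proposition 1.** Let $\varphi$ be admissible and let $C$ be a `DNNF` circuit for $\mathcal S_{z,X}$. Some learner playing from $C$ has regret at most $4n\sqrt T+\lambda T|X|$, and runs in time $\mathrm{poly}(|C|,n,T)$.

*Proof.* By repairability, restricting the comparator to $\mathcal S_{z,X}$ costs at most $\lambda T|X|$. Write $w_t(v)=\ell_t(v,1)-\ell_t(v,0)$, so that $\|w_t\|_2^2\le n$. Let $\mu_t$ minimize

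$$\eta\sum_{i<t}\langle w_i,\mu\rangle+\tfrac12\|\mu\|_2^2$$

over $\mathrm{conv}(sol(C))$, with $\eta=1/\sqrt T$. The regularized leader bound (Shalev-Shwartz, 2012) gives these points regret at most $n/(2\eta)+\eta nT=\frac32n\sqrt T$.

The objective is $1$-smooth and the domain has squared diameter at most $n$. Hence $T$ Frank–Wolfe steps reach objective error at most $2n/T$ (Jaggi, 2013). Each step is a linear optimization over $C$, which takes polynomial time (Koriche, 2018, Proposition 1). The output is an explicit mixture of models. By strong convexity, its mean is within Euclidean distance $2\sqrt{n/T}$ of $\mu_t$. Sampling from it adds at most $2n/\sqrt T$ to the expected loss of each round. ☐

**Theorem 2.** For every admissible formula, every $s\ge2n$ and every $T\ge1$,

$$R^*(s,T)\ \ge\ \Omega\big(n\sqrt T+T\,\tau(a\log s)\big),$$

$$R^*(s^{O(1)},T)\ \le\ 4n\sqrt T+\lambda T\,\tau(\log s).$$

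The lower bound holds against oblivious environments, and the upper bound uses a `dDNNF` circuit.

*Proof.* For the upper bound, apply (F1) and Proposition 1 to a set $X$ attaining $\tau(\log s)$.

For the lower bound we treat the two terms separately. Write $\tau=\tau(a\log s)$ and suppose $\tau>0$. The environment draws $x$ uniformly from $\mathcal S$ and plays $\ell^x$ in every round, so the comparator pays nothing. By Theorem 1, whichever circuit is chosen, more than half of $\mathcal S$ lies at distance greater than $\tau/(2a)$ from its models. The expected regret is at least $T\tau/(4a)$.

Next, Lemma 1 with $Q=\{v\}$ shows that in a uniform solution each attribute takes each value with probability at least $p$. Two independent uniform solutions therefore differ in at least $pn$ attributes on average. Fix two solutions that differ on a set $D$ with $|D|\ge pn$. In each round the environment picks one of them with a fair coin and charges the Hamming distance to it on $D$. Every learner pays $|D|T/2$ in expectation. By Khintchine's inequality, the better of the two solutions pays at most $|D|(T/2-\sqrt{T/8})$ in expectation. ☐

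### 3.2. A Nearly Optimal Compiler

Theorem 2 reduces the search for a good circuit to a vertex deletion problem. Gupta et al. (2019) approximate $\tau(k)$ within $O(\log k)$, but their running time has a factor $2^{O(k^3\log^2k)}$, which is superpolynomial in $s$ when $k=\Theta(\log s)$. We follow their iteration and replace its exact subroutine by a treewidth test, at the price of a constant factor in the width.

**Theorem 3.** Given an admissible formula, one solution $z$ and a budget $s\ge2n$, one can construct in time $\mathrm{poly}(s)$ a `dDNNF` circuit of size $s^{O(1)}$ with the following property. For every $T$, the learner of Proposition 1 playing from it has regret $O(\log\log s)\cdot R^*(s,T)$.

*Proof.* We use two subroutines.

- Given $W\subseteq V$ and $q\ge2$, the polynomial-time algorithm of Lee (2019) deletes vertices so that each component has at most $2q$ vertices of $W$. It deletes at most $\alpha(q)=O(\log q)$ times the minimum needed to reach $q$ (see Gupta et al., 2019, Theorem 11).
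- Given $w$, the algorithm of Bodlaender et al. (2016) runs in time $2^{O(w)}n$. It either returns a tree decomposition of width at most $5w+4$ or reports correctly that the treewidth exceeds $w$.

Let $k=\lceil a\log s\rceil$ and let $X^*$ attain $\tau(k)$. Choose $q=O(k\log k)$ with $\alpha(q)(k+1)/q\le1/2$. We maintain a set $X$ and a decomposition of $G-X$ of width at most $10k+4$, starting from $X=V$.

In one iteration, run the first subroutine with $W=X$, obtaining a set $Y$. Applying (F2) to $G-X^*$ shows that

$$|Y|\le\alpha(q)\big(\tau(k)+(k+1)|X|/q\big)\le\alpha(q)\tau(k)+|X|/2.$$

Run the second subroutine with $w=2k$ on each component of $G-Y$. A rejected component has treewidth above $2k$, so it contains more than $k$ vertices of $X^*$. At most $\tau(k)/k$ components are therefore rejected.

Let $X'$ consist of $Y$ and the vertices of $X$ in rejected components. Use the new decompositions on accepted components, and restrictions of the old decomposition on rejected ones. This preserves the invariant, and

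$$|X'|\le|X|/2+(\alpha(q)+2q/k)\,\tau(k).$$

After $\lceil\log n\rceil+1$ iterations we have $|X|\le\frac12+O(\log k)\tau(k)$. Since $|X|$ is an integer, $|X|=O(\log k)\tau(k)$. Compile $\mathcal S_{z,X}$ by (F1), and compare Proposition 1 with the lower bound of Theorem 2. ☐

### 3.3. Decision Diagrams

**Theorem 4.**

(i) For every admissible formula, $s\ge2n$ and $T\ge2$, some learner playing from an `OBDD` of size $s^{O(\log T)}$ has regret $O(R^*(s,T))$.

(ii) For every constant $A$ and all sufficiently large $T$, there are arbitrarily large admissible formulas, with $\Delta=6$ and $\lambda=7$, that have the following property. Each has an exact `dDNNF` circuit of some size $s$, but a compiled learner using linear circuits needs size $s^{\Omega(\log T)}$ to achieve regret $An\sqrt T$.

*Proof.* (i) Put $k=\lceil a\log s\rceil$ and $j=\lceil\frac12\log T\rceil$. Delete $\tau(k)$ vertices to reach treewidth at most $k$. By (F2), at most $n/\sqrt T$ further deletions leave components with at most $(k+1)2^j$ vertices.

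Such a component has pathwidth below $(k+1)(j+1)$, by induction on $j$. To see this, remove a bag that leaves pieces of at most half the size, concatenate their path decompositions, and add the removed bag throughout. Now apply (F1), Proposition 1 and Theorem 2.

(ii) We use a product with a binary tree, in the spirit of Razgon (2014). Let $h=\lfloor\frac12\log T\rfloor$. Let $G$ be the Cartesian product of the complete binary tree of height $h$ and a cubic expander on $m\ge h$ vertices, and let $\mathcal S$ be its independent sets. Then $n\le2m\sqrt T$ and $\mathrm{tw}(G)<2m$. By (F1) there is an exact circuit of size $s=2^{O(m)}$.

We claim that $\mathrm{cw}(G)=\Omega(mh)$. Place the vertices in any order, and call a tree node *full* once more than half of its copy of the expander has been placed. Nodes become full one at a time. The tree has pathwidth, and hence cutwidth, at least $h/2$. So at some moment at least $h/2$ tree edges join a full node to a non-full one.

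Consider such a tree edge. If one of its two copies has a placed fraction in $[1/4,3/4]$, expansion gives $\Omega(m)$ cut edges inside that copy. Otherwise at least $m/2$ edges between the two copies are cut. Each copy is counted at most three times, which proves the claim.

Suppose a learner using linear circuits of size $s'$ has regret at most $An\sqrt T$. Against a uniformly random Hamming loss, one of its circuits must have average distance at most $An/\sqrt T\le2Am$ from the solutions. At least half of $\mathcal S$ is then within distance $4Am$ of its models. Theorem 1 gives

$$\Omega(mh)\le a\big(\log\max\{s',2n\}+4Am\big).$$

Since $\log(2n)=O(m)$, for large $T$ we obtain $\log s'=\Omega(mh)=\Omega(\log s\cdot\log T)$. ☐

## 4. Case Studies

We apply the tradeoff to two admissible games on a bounded-degree graph $\Gamma$. The *independent set game* has primal graph $\Gamma$. The *cut game* has a free bit for each vertex and, for each edge, an attribute equal to the parity of its endpoints. Its primal graph is $\Gamma$ with a triangle attached to each edge. For $k\ge2$, both games have the same function $\tau(k)$ as $\Gamma$, and $n$ is proportional to the number of vertices.

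**Proposition 2.** Fix $A\ge5$ and $D\ge2$. For both games, the least budget $s\ge2n$ with $R^*(s,T)\le An\sqrt T$ is as shown in Table 1.

| Graph $\Gamma$ | $\log$ size, exact compilation | $\log s$ for regret $An\sqrt T$ |
|---|---|---|
| Planar | $O(\sqrt n)$ | $O(\log n+\sqrt T)$ |
| $D$-dimensional grid with equal sides | $\Theta(n^{1-1/D})$ | $\Theta\big(\log n+\min\{T^{(D-1)/2},\,n^{1-1/D}\}\big)$ |
| Expander, $T$ above a constant | $\Theta(n)$ | $\Theta(n)$ |

*Table 1: Exact and lossy compilation. Constants may depend on $A$, $D$, the degree and the expansion.*

*Proof.* Planar graphs have treewidth $O(\sqrt n)$, and $\tau(k)=O(n/k)$ by Baker's layering.

In a grid, delete the vertices having a coordinate divisible by $L$. This removes $O(n/L)$ vertices and leaves treewidth at most $L^{D-1}$. So $\tau(k)=O(n/k^{1/(D-1)})$, and the whole grid has treewidth $O(n^{1-1/D})$.

Conversely, by (F2), deleting $\tau(k)+O(kn/q)$ vertices leaves components of size at most $q$. A set of $i$ vertices comprising at most half the grid has $\Omega(i^{1-1/D})$ boundary edges (Bollobás & Leader, 1991). Summing over components gives

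$$\tau(k)+O(kn/q)=\Omega(nq^{-1/D})$$

whenever $q$ is at most half the number of vertices. Take $q$ to be a large constant times $k^{D/(D-1)}$. Then $\tau(k)=\Omega(n/k^{1/(D-1)})$ for $2\le k\le cn^{1-1/D}$, where $c>0$ is a constant.

On an expander, the same argument with $q$ equal to half the number of vertices gives $\tau(k)=\Omega(n)$ for $k\le cn$.

The upper bounds in the table follow from (F1) and Proposition 1, choosing $k$ with $\lambda\tau(k)\le n/\sqrt T$ for the last column. The lower bounds follow from Theorem 1 with $r=0$ and from Theorem 2. ☐

The next two results show that, on grids, the dependence on $\sqrt T$ persists outside the model of a single compilation.

**Proposition 3.** Consider the independent set game on a square grid. Allow the learner $K$ successive circuits of size at most $s$, where $s\ge2n$, each compiled between rounds with knowledge of the past. If $T\ge2K$ and $K\log^2s\le cn$ for a small enough constant $c$, its worst-case regret is $\Omega(nT/(K\log s))$.

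*Proof.* Choose $2K$ disjoint, mutually non-adjacent square subgrids, each with $\Omega(n/K)$ vertices. Independently draw a uniform independent set $x^j$ of each. Play $2K$ phases of $\lfloor T/(2K)\rfloor$ rounds, followed by zero losses. In phase $j$, charge the Hamming distance to $x^j$ on subgrid $j$. The union of the targets is feasible and pays nothing.

The circuit in force at the start of phase $j$ is independent of $x^j$. Replacing its literals outside subgrid $j$ by the constant $1$ projects its models onto that subgrid. By Theorem 1 and the estimate of $\tau$ above, with probability at least $3/4$ all these projections are at distance $\Omega(n/(K\log s))$ from $x^j$.

This happens in at least $3K/2$ phases in expectation. Fewer than $K$ phases contain a change of circuit. So in at least $K/2$ phases in expectation, the learner pays this distance in every round. ☐

For the last result we assume that there are constants $D$ and $\delta>0$ such that no randomized algorithm running in time $2^{o(N)}$ finds a cut within $\delta N$ of the maximum in $N$-vertex graphs of degree at most $D$. This is a standard consequence of the randomized Gap Exponential Time Hypothesis (Dinur, 2016). The reduction follows the pattern of lower bounds for planar approximation schemes (Marx, 2007).

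**Proposition 4.** For the cut game on $N\times N\times2$ grids, lossy compilation achieves regret $O(n\sqrt T)$ in total time $2^{O(\sqrt T)}\mathrm{poly}(n)$. Under the assumption above, no learning algorithm achieves regret $O(n\sqrt T)$ in total time $2^{o(\sqrt T)}\mathrm{poly}(n)$.

*Proof.* For the first claim, delete every $\lceil\sqrt T\rceil$-th row and column in both layers, and apply (F1) and Proposition 1.

For the second, take a graph on $\{1,\dots,N\}$ of degree at most $D$. Represent vertex $i$ by a *cross*, consisting of row $i$ of the first layer, column $i$ of the second, and the edge joining them at position $(i,i)$. Charge $1$ for each cut edge within a cross. For each graph edge $ij$ with $i<j$, charge $1/D$ if the edge between the layers at $(i,j)$ is uncut.

A cut of the graph with $u$ uncut edges yields a solution of loss $u/D$. Conversely, given a solution of loss $L$, read the side of vertex $i$ from any vertex of its cross. This leaves at most $DL$ edges uncut, because a nonconstant cross costs at least $1$ and affects at most $D$ edges.

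Repeat this loss for $T=C N^2$ rounds, where $C$ is a constant. Since $n=O(N^2)$, the best solution played has expected excess loss $O(N/\sqrt C)$. For large $C$, Markov's inequality makes the excess at most $\delta N/D$ with probability at least $3/4$. The total time is $2^{o(N)}$, contradicting the assumption. ☐

## 5. Conclusions

For bounded-degree repairable formulas, the single function $\tau$ governs the tradeoff between circuit size and regret. Up to constants in the regret and a polynomial in the size, no `DNNF` circuit does better than fixing some attributes and compiling the rest along a tree decomposition.

Three questions remain open. The first is to characterize the tradeoff without repairability or bounded degree; planning and configuration encodings need not satisfy either condition. The second is whether the factor $\log\log s$ in Theorem 3 can be removed. The third is to determine the value of recompilation on every formula, for which Proposition 3 gives only a lower bound on grids.
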